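# The Evaluation Complexity of Robust Optimization with Implementation Errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many values of a function $g:\mathbb R^n\to\mathbb R$ with Lipschitz gradient are needed to bring Polak's optimality measure for $\max_{u\in\mathcal U}g(x+u)$ within $\epsilon$ of zero. The dimension $n\ge2$, the compact set $\mathcal U$, the Lipschitz constant, and a bound on the initial optimality gap are fixed. For every $\mathcal U$ of positive volume, the optimal exponent of $1/\epsilon$ is half the upper exterior dimension of $\mathcal U$. For every convex body the exact order is $\epsilon^{-(n-1)/2}$, although estimating the robust objective at a single point takes at least order $\epsilon^{-n/2}$ evaluations. The lower bounds allow randomization and gradients. They are matched by a deterministic derivative-free algorithm.

**Keywords** Derivative-Free Optimization · Robust Optimization · Implementation Errors · Oracle Complexity

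**Mathematics Subject Classification** 90C56 · 90C47 · 90C60 · 28A80

## 1 Introduction

Our subject is the *robust problem with implementation errors*

$$\min_{x\in\mathbb R^n}\Psi(x),\qquad \Psi(x)\triangleq\max_{u\in\mathcal U}g(x+u),\tag{1}$$

in which the uncertainty set $\mathcal U\subset\mathbb R^n$ is known and $g$ is a black box [1, 5].

Menickelly and Wild [8] give a derivative-free method of outer approximations for the more general problem $\min_x\max_{u\in\mathcal U}f(x,u)$. Their convergence theorem is asymptotic. It requires samples that become dense in $\mathcal U$, which they describe as unavoidable unless more is assumed about $f$. Their first test problem has the form (1), with $\mathcal U$ a disk. They observe that one value of $g$ then serves many pairs $(x,u)$ and that an efficient method should profit from this, but they leave the structure unused. We ask how large the profit can be.

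We measure accuracy by the optimality measure $\Theta$ of [8, 10]. The standard recipe runs $O(1/\epsilon)$ steps of a linearization method [4], each on a $\sqrt\epsilon$-net of $\mathcal U$. For a set of positive volume this amounts to order $\epsilon^{-n/2-1}$ evaluations, and no method for general $f$ can do better than order $\epsilon^{-n/2}$ (Proposition 3).

For (1), with fixed $n\ge2$, a Lipschitz gradient, and a bounded initial gap, we show that the cost is governed by the set of points at distance about $\sqrt\epsilon$ from $\mathcal U$. If $\mathcal U$ has positive volume, the optimal exponent of $1/\epsilon$ is $s/2$, where $s\in[n-1,n]$ is the upper exterior dimension of $\mathcal U$. For convex bodies the order is exactly $\epsilon^{-(n-1)/2}$. The answer is not determined by the dimension of the topological boundary: some nowhere dense sets of positive volume have the same exponent as a ball.

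We know of no earlier tight bound for stationarity in (1). Bertsimas, Nohadani, and Teo [1] reuse past values of $g$ in a local search, without a complexity bound. The bounds in [2] concern global robust optimization from noisy values in a kernel model. The closest complexity results treat the nominal case $\mathcal U=\{0\}$ in fixed dimension [3, 7, 12, 13, 14].

Section 2 introduces the optimality measure and the exterior dimension. Section 3 proves the lower bounds by the classical device of hiding a bump [9], with a background function that works for every compact set. Section 4 presents the algorithm. It builds on the trapping method of Bubeck and Mikulincer [3], with the invariant used by Hollender and Zampetakis [7]. Those methods compare objective values, which we cannot afford to compute. The new ingredients are a model that determines $\Psi$ only above an unknown level and a rule that repairs the trap when this level is met. Section 5 contains the analysis, and Section 6 gives examples and limitations.

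## 2 Optimality Measure and Exterior Dimension

We work with a quantitative form of the smoothness hypothesis in [8].

**Assumption 1** *The dimension satisfies $n\ge2$, and the data have the following properties.*

a. ***(Smoothness)*** *The gradient $\nabla g$ exists and is 1-Lipschitz on $\mathbb R^n$.*

b. ***(Compactness)*** *The set $\mathcal U\subset\mathbb R^n$ is nonempty and compact.*

c. ***(Initial gap)*** *$\Psi(0)-\inf\Psi\le1$.*

The two constants are normalized to 1 for convenience. For (1), the measure of [8, 10] is

$$\Theta(x)\triangleq\min_{d\in\mathbb R^n}\Big\{\lambda_x(d)+\tfrac12\|d\|^2\Big\},\qquad \lambda_x(d)\triangleq\max_{u\in\mathcal U}\big\{g(x+u)+\langle\nabla g(x+u),d\rangle\big\}-\Psi(x).$$

It is nonpositive and vanishes exactly at the Clarke stationary points of $\Psi$ [8, Propositions 1 and 3]. We call $x$ *$\epsilon$-stationary* if $\Theta(x)\ge-\epsilon$. The two propositions of this section are proved in Appendix A.

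**Proposition 1** *Under Assumption 1, the following hold for all $x\in\mathbb R^n$.*

a. *$\Theta(x)\le\Psi(y)-\Psi(x)+\|y-x\|^2$ for all $y$.*

b. *If $a\ge0$, $\sigma>0$, and $\Psi(y)\ge\Psi(x)-a\sigma^2$ whenever $\|y-x\|\le\sigma$, then $\Theta(x)\ge-(a+1)^2\sigma^2$.*

c. *The function $\Psi+\frac12\|\cdot-x\|^2$ is convex.*

d. *If the maximum defining $\Psi(x)$ is attained in the interior of $\mathcal U$, then $x$ is a local minimizer of $\Psi$ and $\Theta(x)=0$.*

Fix $\mathcal U$. Let $T_{\rm det}(\epsilon)$ be the least worst-case number of values of $g$ with which a deterministic algorithm finds an $\epsilon$-stationary point for every $g$ satisfying Assumption 1. Define $T_{\rm ran}(\epsilon)$ in the same way for randomized algorithms that receive both $g(y)$ and $\nabla g(y)$ at each query and succeed with probability at least $2/3$. Thus $T_{\rm ran}\le T_{\rm det}$. Only queries are counted.

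We write $\mathcal B(x,h)$ for a closed Euclidean ball, $\mathcal B_h\triangleq\mathcal B(0,h)$, and $\operatorname{bd}$ for the boundary. Positive constants $c$, $C$, and those implicit in $O(\cdot)$ and $\asymp$ may depend on $n$, $\mathcal U$, and any fixed exponent under discussion, but not on $g$ or $\epsilon$. Let $\mathcal N(A,h)$ be the least number of balls of radius $h$ that cover $A$. We use the elementary bounds

$$\mathcal N(A+A',h)\le C\,\mathcal N(A,h)\,\mathcal N(A',h),\qquad \mathcal N(A,h)\le Ch^{-n}\operatorname{vol}(A+\mathcal B_h).\tag{2}$$

For $h>0$ define

$$S_h\triangleq\{y:\operatorname{dist}(y,\mathcal U)=h\},\qquad N(h)\triangleq\mathcal N(S_h,h),\qquad V(h)\triangleq\operatorname{vol}\big((\mathcal U+\mathcal B_h)\setminus\mathcal U\big).$$

The *upper exterior dimension* of $\mathcal U$ is

$$s\triangleq\inf\{a:V(h)=O(h^{n-a})\text{ as }h\to0\}.$$

This notion comes from the study of fat fractals [6]. See [11] for related comparisons between the volume and surface area of parallel sets.

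**Proposition 2** *For every nonempty compact $\mathcal U$,*

a. *$s=\limsup_{h\to0}\log N(h)/\log(1/h)$;*

b. *$h^nN(h)$ is bounded on $(0,3]$ and tends to zero as $h\to0$;*

c. *if $\operatorname{vol}\mathcal U>0$, then $N(h)\ge ch^{1-n}$, and hence $s\ge n-1$.*

## 3 Lower Bounds

The main result of this section needs no regularity of $\mathcal U$.

**Theorem 1** *For every nonempty compact $\mathcal U\subset\mathbb R^n$ and every $0<\epsilon\le250^{-2}$,*

$$T_{\rm ran}(\epsilon)\ge c_n\,N(250\sqrt\epsilon),$$

*where $c_n>0$ depends only on $n$.*

We first record the standard counting argument.

**Lemma 1** *Consider instances $0,1,\dots,M$ and pairwise disjoint closed sets $A_1,\dots,A_M$. Suppose that, for each $j\ge1$, instance $j$ agrees with instance $0$ outside $A_j$ and no output is correct for both. Then an algorithm that makes at most $T$ queries and succeeds on every instance with probability at least $2/3$ has $T\ge M/3$.*

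*Proof* On instance $0$, some $A_j$ is queried with probability at most $T/M$. Use the same random bits on instances $0$ and $j$. The two runs coincide unless $A_j$ is queried, so the success probability on instance $j$ is at most $1/3+T/M$. ∎

In the rest of this section, $\delta\triangleq\sqrt\epsilon$, $h\triangleq250\delta\le1$, and

$$\beta(t)\triangleq\begin{cases}h^2/8-t^2/4,&0\le t\le h/2,\\ (h-t)^2/4,&h/2\le t\le h,\\ 0,&t\ge h.\end{cases}$$

The function $\beta$ is nonincreasing and continuously differentiable. Since $|\beta'(t)/t|\le\frac12$, and $|\beta''|\le\frac12$ away from the breakpoints, $\beta(\|\cdot\|)$ has a $\frac12$-Lipschitz gradient.

*Proof* **(of Theorem 1)** Let

$$g_0(y)\triangleq\tfrac14\operatorname{dist}(y,\operatorname{co}\mathcal U)^2,$$

which has a $\frac12$-Lipschitz gradient. Clearly $\operatorname{dist}(x+u,\operatorname{co}\mathcal U)\le\|x\|$ for $u\in\mathcal U$, and equality holds when $u$ maximizes $\langle x,\cdot\rangle$ over $\mathcal U$. Hence $\Psi_0(x)=\frac14\|x\|^2$, whatever the shape of $\mathcal U$. Proposition 1.a with $y=4x/5$ gives

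$$\Theta_0(x)\le-\|x\|^2/20.\tag{3}$$

Every $\epsilon$-stationary point for $g_0$ therefore satisfies $\|x\|\le5\delta$.

Choose a maximal set $q_1,\dots,q_M\in S_h$ with pairwise distances greater than $4h$. Then $M\ge\mathcal N(S_h,4h)$, which is at least $N(h)$ times a positive constant depending only on $n$. Let $u_j$ be a point of $\mathcal U$ nearest to $q_j$, and set

$$e_j\triangleq\frac{q_j-u_j}{h},\qquad p_j\triangleq\frac{q_j+u_j}{2},\qquad g_j(y)\triangleq g_0(y)+\beta(\|y-p_j\|).$$

The balls $\mathcal B(p_j,h)$ are disjoint. Each $g_j$ satisfies Assumption 1, because $\Psi_j\ge0$ and $\Psi_j(0)\le h^2/8$.

Let $\|x\|\le5\delta$. The scenario $u_j$ gives

$$\Psi_j(x)\ge\beta(130\delta)=3600\epsilon.$$

Put $y=-10\delta e_j$. The point $p_j-y$ is at distance $115\delta$ from $q_j$, so its distance from $\mathcal U$ is at least $135\delta$. Consequently,

$$\Psi_j(y)\le25\epsilon+\beta(135\delta)<3332\epsilon.$$

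Since $\|y-x\|^2\le225\epsilon$, Proposition 1.a yields $\Theta_j(x)<-43\epsilon$. Thus $g_0$ and $g_j$ have no common $\epsilon$-stationary point, and Lemma 1 applies. ∎

For comparison, several closely related tasks require a search of all of $\mathcal U$.

**Proposition 3** *For small $\epsilon$, each of the following tasks requires at least $c\epsilon^{-n/2}$ queries, even for randomized algorithms with gradients.*

a. *Finding an $\epsilon$-stationary point of $\max_{u\in\mathcal U}f(x,u)$ when $\operatorname{vol}\mathcal U>0$ and $f$ is an arbitrary function with 1-Lipschitz gradient in $(x,u)$ and initial gap at most 1.*

b. *Estimating $\Psi(x)$, or estimating $\Theta(x)$, to within $\epsilon$ at a prescribed point $x$ in (1), when Assumption 1 holds and $\mathcal U$ has nonempty interior.*

*Proof* a. Here $\Theta$ is defined with $f(x,u)$ and $\nabla_xf(x,u)$, and Proposition 1.a holds with the same proof. Choose at least $ch^{-n}$ points $u_j\in\mathcal U$ with pairwise distances greater than $2h$, and fix a unit vector $e$. Set

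$$f_0(x,u)=\tfrac14\|x\|^2,\qquad f_j(x,u)=f_0(x,u)+\beta\big(\|(x-\tfrac h2e,\;u-u_j)\|\big).$$

Then $\Psi_j(x)=\frac14\|x\|^2+\beta(\|x-\frac h2e\|)$. The estimates in the preceding proof apply with $y=-10\delta e$.

b. Fix $x$ with $\|x\|=10\delta$. For the function $g_0$ above, $\Psi_0(x)=25\epsilon$, and $\Theta_0(x)\le-5\epsilon$ by (3). Choose at least $ch^{-n}$ disjoint balls $\mathcal B(u_j,h)$ in the interior of $\mathcal U$, and set $g_j(y)=g_0(y)+\beta(\|y-x-u_j\|)$. Then $\Psi_j(x)\ge h^2/8>7000\epsilon$. The maximum must be attained in $\mathcal B(u_j,h)$, so $\Theta_j(x)=0$ by Proposition 1.d. Apply Lemma 1. ∎

For Euclidean balls, even strong convexity of $g$ does not remove the bound of Theorem 1.

**Proposition 4** *Let $\mathcal U=\mathcal B_\alpha$ with $\alpha>0$. For small $\epsilon$, the bound $T_{\rm ran}(\epsilon)\ge c\epsilon^{-(n-1)/2}$ holds even if $g$ is known to be $\frac14$-strongly convex.*

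*Proof* Choose at least $ch^{1-n}$ points $q_j$ of norm $\alpha$ with pairwise distances greater than $2h$. Set $g_0(y)=\frac14\|y\|^2$ and $g_j=g_0+\frac12\beta(\|\cdot-q_j\|)$. These functions are $\frac14$-strongly convex and satisfy Assumption 1.

We have $\Psi_0(x)=\frac14(\alpha+\|x\|)^2$. A move of length $\tau=\min\{\|x\|,\alpha/4\}$ toward the origin shows that $\Theta_0(x)\le-\alpha\tau/4$. For small $\epsilon$, an $\epsilon$-stationary point $x$ for $g_0$ therefore has $\|x\|\le4\epsilon/\alpha$. At such a point,

$$\Psi_j(x)\ge g_j(x+q_j)\ge\alpha^2/4+h^2/16-2\epsilon.$$

Put $y=-20\epsilon q_j/\alpha^2$ and let $u\in\mathcal U$. If $y+u\in\mathcal B(q_j,h)$, then $\langle y,u\rangle=-20\epsilon+O(\epsilon^{3/2})$, so

$$g_j(y+u)\le\alpha^2/4+h^2/16-10\epsilon+O(\epsilon^{3/2}).$$

Otherwise $g_j(y+u)\le\Psi_0(y)=\alpha^2/4+10\epsilon+O(\epsilon^2)$, which is smaller. Hence $\Theta_j(x)\le-8\epsilon+O(\epsilon^{3/2})$, and Lemma 1 applies. ∎

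## 4 A Matching Derivative-Free Algorithm

By Proposition 3.b, an algorithm that matches Theorem 1 on a convex body cannot estimate its own objective to accuracy $\epsilon$ even once. We show that $\Psi$ can nevertheless be minimized approximately over a connected set.

Given $h>0$, tile $\mathbb R^n$ by a grid of cubes of diameter $h$. Let $\tilde g$ be the multilinear interpolant of $g$ on this grid, plus the constant $h^2/2$. At a point $y$, the interpolant is a convex combination of values at vertices within distance $h$ of $y$, and the same combination of the vertices equals $y$. Taylor's inequality therefore gives

$$g\le\tilde g\le g+h^2.\tag{4}$$

Determining $\tilde g$ on a bounded set $Y$ takes at most $C\mathcal N(Y,h)$ evaluations.

**Lemma 2** *Let Assumption 1 hold, let $F$ be nonempty, compact, and connected, and let $h>0$. From at most $C\mathcal N(F+S_h,h)$ values of $g$ one can construct a bounded function $\psi:F\to\mathbb R$ such that, for all $x\in F$,*

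$$\psi(x)\le\Psi(x)+2h^2,\tag{5}$$

$$\Psi(x)\le\max\Big\{\psi(x)-h^2,\ \min_F\Psi+2h^2\Big\}.\tag{6}$$

*Proof* Determine $\tilde g$ on $Y\triangleq F+S_h+\mathcal B_h$, and put

$$\psi(x)\triangleq h^2+\max\{\tilde g(y):y\in(x+\mathcal U)\cap Y\}.$$

The set in this maximum is nonempty, since some point of $\mathcal U$ is at distance $h$ from $S_h$. Inequality (5) follows from (4).

Let $y\in x+\mathcal U$ attain $\Psi(x)$. If $y\in Y$, then $\Psi(x)\le\psi(x)-h^2$. Suppose instead that $y\notin Y$. The connected set $y-F+\mathcal B_h$ then misses $S_h$ and contains the point $y-x\in\mathcal U$. All its points are therefore at distance less than $h$ from $\mathcal U$.

Take any $x'\in F$ and a unit vector $e$ with $\nabla g(y)=\|\nabla g(y)\|e$. By the preceding paragraph, some $y'\in x'+\mathcal U$ lies within $h$ of $y+he$. Thus $\langle e,y'-y\rangle\ge0$ and $\|y'-y\|\le2h$. It follows that

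$$\Psi(x')\ge g(y')\ge g(y)-2h^2=\Psi(x)-2h^2,$$

which proves (6). ∎

Lemma 2 is where values of $g$ are shared among decisions. A point of $x+\mathcal U$ outside the sampled region bounds $\Psi$ from below at every decision in $F$, up to $2h^2$, so its value is not needed to choose among them.

The algorithm applies Lemma 2 on a sequence of scales. Let $0<\epsilon\le1$ and $\sigma\triangleq\sqrt\epsilon/(60n)$. Given an integer $K\ge0$, define for $k=0,\dots,K$

$$r_k\triangleq8^{K-k}\sigma,\qquad \gamma_k\triangleq(1+\min\{k,K-k\})^{-2},\qquad h_k\triangleq\sqrt{\gamma_kr_k\sigma},$$

and set $\delta_0\triangleq\sigma$ and $\delta_{k+1}\triangleq\delta_k+6\gamma_k\sigma$. Since $\gamma_{k+1}\le4\gamma_k$ and $\sum_k\gamma_k\le\pi^2/3$, we have

$$2h_{k+1}^2\le h_k^2,\qquad h_K=\sigma,\qquad h_k\le r_k,\qquad \delta_k\le\delta_{K+1}\le21\sigma.\tag{7}$$

Let $G_k$ be the set of points with at least one coordinate in $r_k\mathbb Z$, so that $G_k\subset G_{k+1}$.

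**Algorithm 1: Trapping without Objective Values**

1. Set $x^0\leftarrow0$, $t_0\leftarrow+\infty$, and $R_0\leftarrow Q_0\leftarrow[-8r_0,8r_0]^n$.
2. **For** $k=0,\dots,K$, perform Lines 3–8.
3. Set $F_k\leftarrow G_k\cap(Q_k+[-2r_k,2r_k]^n)$. Construct $\psi_k$ by Lemma 2 with $(F,h)=(F_k,h_k)$.
4. **(Reset)** If $\psi_k(x^k)>t_k$, set $R_k\leftarrow Q_k$.
5. Set $t_k\leftarrow\psi_k(x^k)$.
6. With $\phi(y)\triangleq\psi_k(y)+\delta_k\|y-x^k\|$, choose $x^{k+1}\in G_k\cap R_k$ such that $\phi(x^{k+1})\le\min\{\phi(x^k),\ \inf_{G_k\cap R_k}\phi+h_k^2\}$. Set $t_{k+1}\leftarrow\psi_k(x^{k+1})$.
7. Set $Q_{k+1}\leftarrow z+[-r_k,r_k]^n$, where $z$ is a point of $r_k\mathbb Z^n$ nearest to $x^{k+1}$.
8. Set $R_{k+1}\leftarrow R_k\cap Q_{k+1}$.
9. Construct $\psi$ by Lemma 2 with $(F,h)=(Q_{K+1},\sigma)$. **Return** $\hat x\in Q_{K+1}$ with $\psi(\hat x)\le\inf_{Q_{K+1}}\psi+\sigma^2$.

The set $F_k$ consists of $21n$ hyperplane sections of a cube, including its facets, so it is connected when $n\ge2$. By induction, $x^k\in G_k\cap R_k$ and $R_k\subseteq Q_k$. Hence every line is well defined. Line 7 also ensures that

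$$\operatorname{bd}Q_{k+1}\subset F_k,\qquad \operatorname{dist}(x^{k+1},\operatorname{bd}Q_{k+1})\ge r_k/2.\tag{8}$$

## 5 Complexity Analysis

We now show that Theorem 1 cannot be improved for a broad class of uncertainty sets.

**Theorem 2** *Let $n\ge2$, let $\mathcal U\subset\mathbb R^n$ be nonempty and compact with upper exterior dimension $s$, and let $T$ denote either $T_{\rm det}$ or $T_{\rm ran}$. The following hold as $\epsilon\to0$.*

a. *If $s\ge\min\{n-1,\ n/2+1\}$, and in particular if $\operatorname{vol}\mathcal U>0$, then*
$$\limsup_{\epsilon\to0}\frac{\log T(\epsilon)}{\log(1/\epsilon)}=\frac s2.$$

b. *If $\mathcal U$ is convex with nonempty interior, then $T(\epsilon)\asymp\epsilon^{-(n-1)/2}$. For $n\ge3$ the same holds whenever $\operatorname{vol}\mathcal U>0$ and $\operatorname{vol}(\operatorname{bd}\mathcal U+\mathcal B_r)=O(r)$ as $r\to0$.*

c. *If $s>n-1$ and $N(h)\asymp h^{-s}$ as $h\to0$, then $T(\epsilon)\asymp\epsilon^{-s/2}$.*

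d. *In all cases, $T(\epsilon)=o(\epsilon^{-n/2})$.*

We first prove that Algorithm 1 is correct and then count its evaluations. Adapting [7], we call $(R,x,t)$ a *$\delta$-trap* if $R$ is a closed box containing $x$ and

$$\Psi(y)\ge t-\delta\|y-x\|\qquad\text{for all }y\in\operatorname{bd}R.$$

The level $t$ need not be close to $\Psi(x)$.

**Lemma 3** *Suppose that $(R_k,x^k,t_k)$ is a $\delta_k$-trap and that $x^{k+1}\in G_k\cap R_k$ and $t_{k+1}$ satisfy*

$$t_{k+1}+\delta_k\|x^{k+1}-x^k\|\le\min\Big\{t_k,\ \min_{y\in G_k\cap R_k}\big[\Psi(y)+\delta_k\|y-x^k\|\big]+3h_k^2\Big\}.\tag{9}$$

*Then, after Lines 7 and 8, $(R_{k+1},x^{k+1},t_{k+1})$ is a $\delta_{k+1}$-trap.*

*Proof* A point $y\in\operatorname{bd}R_{k+1}$ lies in $\operatorname{bd}R_k$ or in $R_k\cap\operatorname{bd}Q_{k+1}$. In the first case, (9) and the triangle inequality give

$$\Psi(y)\ge t_k-\delta_k\|y-x^k\|\ge t_{k+1}-\delta_k\|y-x^{k+1}\|.$$

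In the second case $y\in G_k\cap R_k$, and they give

$$\Psi(y)\ge t_{k+1}-\delta_k\|y-x^{k+1}\|-3h_k^2.$$

By (8), $3h_k^2\le6\gamma_k\sigma\|y-x^{k+1}\|=(\delta_{k+1}-\delta_k)\|y-x^{k+1}\|$. ∎

Refining the scale may expose a large value of $g$ that the earlier models ignored. The next lemma shows that such a discovery itself supplies a new trap. We use the starting condition

$$\Psi(y)\ge\Psi(0)-r_0\sigma\qquad\text{for all }y\in\operatorname{bd}Q_0.\tag{10}$$

**Lemma 4** *Let Assumption 1 and (10) hold. In every iteration of Algorithm 1, $(R_k,x^k,t_k)$ is a $\delta_k$-trap after Line 5, and $(R_{k+1},x^{k+1},t_{k+1})$ is a $\delta_{k+1}$-trap after Line 8.*

*Proof* Line 6 and (5) imply (9). By Lemma 3, the second assertion for a given $k$ follows from the first. We prove the first by induction.

For $k=0$, (5) gives $t_0\le\Psi(0)+2r_0\sigma$. By (10), every $y\in\operatorname{bd}Q_0$ satisfies $\Psi(y)\ge t_0-3r_0\sigma\ge t_0-\sigma\|y\|$.

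Let $k\ge1$. If there is no reset, Line 5 does not increase $t_k$, so the trap persists. If there is a reset, then $\psi_k(x^k)>\psi_{k-1}(x^k)$, and (5) and (7) give

$$\Psi(x^k)\ge\psi_k(x^k)-2h_k^2>\psi_{k-1}(x^k)-h_{k-1}^2.$$

Inequality (6) for $\psi_{k-1}$ now forces $\Psi(x^k)\le\min_{F_{k-1}}\Psi+2h_{k-1}^2$. By (8), every $y\in\operatorname{bd}Q_k$ therefore satisfies

$$\Psi(y)\ge\Psi(x^k)-2h_{k-1}^2\ge\psi_k(x^k)-3h_{k-1}^2\ge\psi_k(x^k)-\delta_k\|y-x^k\|.$$

The last step uses $\delta_k\ge6\gamma_{k-1}\sigma$ and $\|y-x^k\|\ge r_{k-1}/2$. ∎

A small trap at the true objective level yields stationarity.

**Lemma 5** *Let Assumption 1 hold. Suppose that $x$ lies in the interior of a box $R\subseteq Q_{K+1}$ and that $(R,x,\Psi(x))$ is a $21\sigma$-trap. Then Line 9 returns an $\epsilon$-stationary point.*

*Proof* Write $Q=Q_{K+1}$. Inequalities (5) and (6) give $\Psi(\hat x)\le\min_Q\Psi+2\sigma^2$. Let $\|y-\hat x\|\le\sigma$. If $y\in Q$, then $\Psi(y)\ge\Psi(\hat x)-2\sigma^2$.

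If $y\notin Q$, some point $w=x+\tau(y-x)$ with $0<\tau\le1$ lies in $\operatorname{bd}R$. By Proposition 1.c,

$$\Psi(y)+\tfrac12\|y-x\|^2-\Psi(x)\ge\frac{\Psi(w)-\Psi(x)}{\tau}\ge-21\sigma\|y-x\|.$$

Since $\|y-x\|\le3\sqrt n\,\sigma$ and $x\in Q$,

$$\Psi(y)\ge\Psi(\hat x)-\big(2+63\sqrt n+\tfrac92n\big)\sigma^2\ge\Psi(\hat x)-59n\sigma^2.$$

Proposition 1.b gives $\Theta(\hat x)\ge-(60n\sigma)^2=-\epsilon$. ∎

**Lemma 6** *Under Assumption 1 and (10), Algorithm 1 returns an $\epsilon$-stationary point.*

*Proof* Let $x=x^{K+1}$. By (6), either $\Psi(x)<t_{K+1}$ or $\Psi(x)\le\min_{F_K}\Psi+2\sigma^2$.

In the first case, Lemma 4 shows that $(R_{K+1},x,\Psi(x))$ is a $21\sigma$-trap. Moreover $x\notin\operatorname{bd}R_{K+1}$, since otherwise the trap inequality would give $\Psi(x)\ge t_{K+1}$. In the second case, (8) shows that $(Q_{K+1},x,\Psi(x))$ is a $4\sigma$-trap with $x$ in its interior. Lemma 5 applies in both cases. ∎

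It remains to count evaluations.

*Proof* **(of Theorem 2)** All lower bounds follow from Theorem 1 and Proposition 2, so we need only bound $T_{\rm det}$ from above.

Line 9 costs $O(N(\sigma))$ evaluations. Let $E_k$ be the cost of iteration $k$. The set $F_k$ has diameter $O(r_k)$ and satisfies $\mathcal N(F_k,h_k)\le C(r_k/h_k)^{n-1}$. Also, $S_h\subset\operatorname{bd}\mathcal U+\mathcal B_h$. Lemma 2 and (2) therefore give two estimates:

$$E_k\le C(r_k/h_k)^{n-1}N(h_k),\tag{11}$$

$$E_k\le Ch_k^{-n}\operatorname{vol}(\operatorname{bd}\mathcal U+\mathcal B_{Cr_k}).\tag{12}$$

Throughout, write $j=K-k$. The definitions and (7) imply

$$\gamma_k^{-1}\le(1+j)^2,\qquad 2^{j/2}\sigma\le h_k\le8^{j/2}\sigma.$$

Except in Step 3, let $K$ be the least integer with $8^K\sigma^2\ge1$. Then $1\le r_0\sigma<8$, so $h_k<3$, and (10) follows from Assumption 1.c.

*Step 1: parts c and d, and part a for $s\ge n-1$.* Let $a>n-1$. Substituting $r_k/h_k=h_k/(\gamma_k\sigma)$ into (11) gives

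$$E_k\le C\sigma^{-a}\,(1+j)^{2n}\,2^{-j(a-n+1)/2}\;h_k^aN(h_k).\tag{13}$$

The cost of Line 9 obeys the same bound with $j=0$. The weights in (13) are summable over $j$. Hence $N(h)=O(h^{-a})$ implies $T_{\rm det}(\epsilon)=O(\epsilon^{-a/2})$. Taking $a=s$ proves part c, and letting $a\downarrow s$ proves part a when $s\ge n-1$.

For part d, take $a=n$. By Proposition 2.b, the factor $h_k^nN(h_k)$ is bounded, and for each fixed $j$ it tends to zero with $\sigma$. Dominated convergence gives a total of $o(\sigma^{-n})$.

*Step 2: part b.* Convex bodies satisfy $\operatorname{vol}(\operatorname{bd}\mathcal U+\mathcal B_r)=O(r)$. Assume this condition and let $n\ge3$. If $r_k\le1$, then (12) gives

$$E_k\le Cr_kh_k^{-n}\le C\sigma^{1-n}(1+j)^n8^{-j(n/2-1)}.$$

If $r_k>1$, then $F_k+S_{h_k}+\mathcal B_{h_k}$ lies in $21n$ slabs of thickness $O(1)$ and side $O(r_k)$. Using (2), $r_k\le8^{1-k}/\sigma$, and $\gamma_k^{-1}\le(1+k)^2$, we obtain

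$$E_k\le Cr_k^{n-1}h_k^{-n}\le C\sigma^{1-n}(1+k)^n8^{-k(n/2-1)}.$$

Both series converge, and $N(\sigma)=O(\sigma^{1-n})$ by (2). For $n=2$ the series diverge and a further idea is needed. That case is proved in Appendix B.

*Step 3: part a for $n/2+1\le s<n-1$.* By Proposition 2.c, $\mathcal U$ has zero volume. Choose $K$ so that $1\le r_0<8$. We obtain (10) by a preliminary descent from $x=0$.

At the current point $x$, use (4) with $h^2=\sigma/4$ to compute a continuous function $\tilde\Psi$ on $x+Q_0$ with $\Psi\le\tilde\Psi\le\Psi+\sigma/4$. This takes $O(\sigma^{-n/2})$ evaluations. Move to a minimizer of $\tilde\Psi$ if doing so lowers $\tilde\Psi$ by at least $\sigma/2$, and stop otherwise. Each move lowers $\Psi$ by at least $\sigma/4$, so there are at most $4/\sigma$ moves. At termination, $\Psi\ge\Psi(x)-\sigma$ on $x+Q_0$. After translating $x$ to the origin, Assumption 1 and (10) hold.

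Now run Algorithm 1. For every $a>s$, (12) gives

$$E_k\le Ch_k^{-n}V(Cr_k)\le Ch_k^{-n}r_k^{n-a}\le C\sigma^{-a}(1+j)^n8^{-j(a-n/2)}.$$

The total cost is $O(\sigma^{-n/2-1}+\sigma^{-a})=O(\sigma^{-a})$. Let $a\downarrow s$. ∎

## 6 Examples and Limitations

### 6.1 Examples

**The disk.** For the uncertainty set in the first test problem of [8], the optimal order is $\epsilon^{-1/2}$, whereas a method for general $f(x,u)$ needs at least order $\epsilon^{-1}$ in the worst case. The deterministic complexity of the nominal planar problem also has order $\epsilon^{-1/2}$ [7]; here $\Theta=-\frac12\|\nabla g\|^2$. In the plane, robustness to errors in a convex body thus changes the worst-case cost by only a constant factor.

**A set that is all boundary.** Let $p_1,p_2,\dots$ be dense in $\mathcal B_1$. Obtain $\mathcal U$ by deleting from $\mathcal B_1$ the open balls with centers $p_i$ and radii $4^{-i}$. Then $\mathcal U=\operatorname{bd}\mathcal U$ has positive volume, so restricting the scenarios to the boundary saves nothing. However, a point counted by $V(h)$ lies either just outside $\mathcal B_1$ or in a deleted ball within $h$ of its sphere. For $h\le1$ this gives

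$$V(h)\le Ch\Big(1+\sum_i4^{-i(n-1)}\Big)=O(h).$$

Hence $s=n-1$, and the exponent is that of a ball.

**All exponents occur.** Let $a_i\downarrow0$ and $\mathcal U=\big([-1,0]\cup\{a_1,a_2,\dots\}\big)\times[0,1]^{n-1}$. Then

$$V(h)\asymp h+\sum_i\min\{a_i-a_{i+1},h\}.$$

The choice $a_i=i^{-p}$ with $p>0$ gives $s=n-p/(p+1)$, and $a_i=1/\log(i+1)$ gives $s=n$. Together with the ball, these sets realize every exponent in $[(n-1)/2,n/2]$. In particular, the exponent in Theorem 2.d cannot be lowered.

### 6.2 Limitations

We do not determine the exponent when $s<\min\{n-1,n/2+1\}$. Some restriction in Theorem 2.a is necessary, since $\mathcal U=\{0\}$ has $s=0$ while the nominal problem has a positive exponent [7, 13, 14]. Our constants may grow rapidly with $n$, and we do not bound the arithmetic needed to optimize the models.

## A Proofs for Section 2

### A.1 Proof of Proposition 1

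Taylor's inequality, applied for each $u$, gives

$$\big|\lambda_x(d)-\big(\Psi(x+d)-\Psi(x)\big)\big|\le\tfrac12\|d\|^2.\tag{14}$$

Part a follows by taking $d=y-x$.

In part b, (14) gives $\lambda_x(d)\ge-(a+1)\sigma^2$ for $\|d\|\le\sigma$. Since $\lambda_x$ is convex and $\lambda_x(0)=0$, it follows that $\lambda_x(d)\ge-(a+1)\sigma\|d\|$ for $\|d\|\ge\sigma$. In either range, $\lambda_x(d)+\frac12\|d\|^2\ge-(a+1)^2\sigma^2$.

Part c holds because each function $g(\cdot+u)+\frac12\|\cdot-x\|^2$ is convex.

In part d, let $u$ be an interior maximizer. For small $d$ we have $u-d\in\mathcal U$, so $\Psi(x+d)\ge g(x+u)=\Psi(x)$. Also $\nabla g(x+u)=0$, so $\lambda_x\ge0$ and $\Theta(x)=0$. ∎

### A.2 Proof of Proposition 2

Take a maximal subset of $S_h$ with pairwise distances greater than $h$. It has at least $N(h)$ points. The balls of radius $h/2$ around them are disjoint and lie in $(\mathcal U+\mathcal B_{2h})\setminus\mathcal U$. In the other direction, every point whose distance from $\mathcal U$ lies in $(h,2h]$ is within $h$ of $S_h$. Thus

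$$h^nN(h)\le CV(2h),\qquad V(2h)-V(h)\le Ch^nN(h).\tag{15}$$

Compactness gives $V(h)\to0$ as $h\to0$, which proves part b and shows that $s\le n$.

The first inequality in (15) shows that the upper limit in part a is at most $s$. Conversely, suppose that $N(h)=O(h^{-a})$ with $a<n$. Summing the second inequality over $h/2,h/4,\dots$ gives $V(h)=O(h^{n-a})$, so $s\le a$. This proves part a.

Every line that meets $\mathcal U$ also meets $S_h$. The projection of $S_h$ onto a coordinate hyperplane therefore contains that of $\mathcal U$. If $\operatorname{vol}\mathcal U>0$, this projection has positive $(n-1)$-dimensional measure, which proves part c. ∎

## B Convex Sets in the Plane

Let $n=2$, and let $\mathcal U$ be convex with nonempty interior. Put $\Psi_{\rm bd}(x)\triangleq\max_{u\in\operatorname{bd}\mathcal U}g(x+u)$. We replace Lemma 2 by an adaptive search that discards parts of a segment without sampling around them.

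**Lemma 7** *Let Assumption 1 hold, let $0<h\le3$ and $\ell>0$, and let $I$ be an axis-parallel segment of length at most $\ell$. With*

$$O\Big((\ell/h)^2+h^{-1}\big(1+(\ell/h)^{2/3}\big)\Big)$$

*evaluations one can find $z\in I$ and a number $t$ such that $\Psi_{\rm bd}(z)<t\le\min_I\Psi+2h^2$.*

*Proof* Take $I$ horizontal. Let $A$ be the union of the horizontal chords of $\mathcal U$ of length at most $2\ell$. Chord length is a continuous concave function of height, so $A$ is compact.

We claim that $\mathcal N(A,\ell)=O(1)$. Fix a disk $\mathcal B(w,\rho)\subset\mathcal U$. The claim is trivial for $\ell>\rho/2$. Otherwise, concavity shows that $A$ consists of at most two caps, at the top and bottom of $\mathcal U$. Each has height $O(\ell)$, is cut off by a chord of length at most $2\ell$, and is at vertical distance at least $\rho/2$ from $w$. The segment from any point of a cap to $w$ crosses that chord within distance $O(\ell)$. Each cap therefore has diameter $O(\ell)$, which proves the claim.

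With $\tilde g$ as in (4), let $m_A(z)$, $m_{\rm bd}(z)$, and $m(z)$ be the maxima of $\tilde g(z+\cdot)$ over $A$, $\operatorname{bd}\mathcal U$, and $\mathcal U$, respectively. A maximum over the empty set is $-\infty$. Determine $m_A$ on all of $I$, which takes $O(1+(\ell/h)^2)$ evaluations. Then process intervals $J$ recursively, beginning with $J=I$.

If $J$ has length at most $h$, determine $m_{\rm bd}$ on $J$ and record a minimizer.

Otherwise, split $J$ into three equal closed intervals. Record a minimizer $z$ of $m_A$ on the middle one, and find $u\in\operatorname{bd}\mathcal U$ attaining $m_{\rm bd}(z)$. There are two cases.

- If $u\in A$, then every $z'$ in the middle third satisfies $m(z')\ge m_A(z')\ge m_A(z)\ge m_{\rm bd}(z)$.
- If $u\notin A$, the chord through $u$ extends at least $\ell$ to one side of $u$. Hence $z+u\in z'+\mathcal U$ for all $z'\in J$ on one side of $z$. Thus $m(z')\ge m_{\rm bd}(z)$ throughout one of the outer thirds.

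Discard the third so identified and process the other two.

At termination, every $z'\in I$ satisfies $m(z')\ge m_{\rm bd}(z)$ for some recorded $z$. Return the recorded point $z$ with the least value of $m_{\rm bd}$, together with $t=m_{\rm bd}(z)+h^2$. The required inequalities follow from (4).

The recursion processes $O(1+(\ell/h)^{\log_32})$ intervals. Each costs $O(1/h)$ evaluations, because $\operatorname{bd}\mathcal U$ has finite length. Finally, $\log_32<2/3$. ∎

*Proof* **(of Theorem 2.b for $n=2$)** Let $K$ be the least integer with $8^K\sigma^2\ge1$. Since $h_0\ge1$, inequality (4) yields a number $t_0$ with $\Psi(0)<t_0\le\Psi(0)+2h_0^2$ from $O(1)$ evaluations. As in Lemma 4, $(R_0,0,t_0)$ is a $\delta_0$-trap.

Run Algorithm 1 from this $t_0$, with Lines 3–6 replaced as follows. Divide $G_k\cap R_k$ into $O(r_k/\ell_k)$ segments of length at most

$$\ell_k\triangleq\min\{\gamma_kr_k/21,\ h_k^{1/4}\}.$$

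Apply Lemma 7 to each segment with $(h,\ell)=(h_k,\ell_k)$. Among the resulting pairs $(z,t)$ and the pair $(x^k,t_k)$, let $(x^{k+1},t_{k+1})$ minimize $t+\delta_k\|z-x^k\|$.

Since $\delta_k\ell_k\le h_k^2$, this choice satisfies (9). By Lemma 3 and induction, the point $x=x^{K+1}$ satisfies $\Psi_{\rm bd}(x)<t_{K+1}$, and $(R_{K+1},x,t_{K+1})$ is a $21\sigma$-trap.

If $\Psi(x)=\Psi_{\rm bd}(x)$, then Lemma 5 applies to $R_{K+1}$, as in the first case of Lemma 6. Otherwise $x$ is a local minimizer by Proposition 1.d, and Lemma 5 applies to a sufficiently small box centered at $x$. The output is therefore $\epsilon$-stationary.

By Lemma 7, iteration $k$ costs at most

$$\frac{Cr_k}{h_k^2}\Big[\ell_k+\frac{h_k}{\ell_k}+\Big(\frac{h_k}{\ell_k}\Big)^{1/3}\Big].$$

Here $r_k/h_k^2=1/(\gamma_k\sigma)$, and (7) gives $h_k\le3\cdot2^{-k/2}$. Moreover,

$$\frac{h_k}{\ell_k}\le h_k^{3/4}+\frac{21\sigma}{h_k}\le h_k^{3/4}+21\cdot2^{-(K-k)/2}.$$

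With $i=\min\{k,K-k\}$, the cost of iteration $k$ is thus at most $C\sigma^{-1}(1+i)^22^{-i/8}$. These costs sum to $O(1/\sigma)$. Line 9 adds $O(N(\sigma))=O(1/\sigma)$, so $T_{\rm det}(\epsilon)=O(\epsilon^{-1/2})$. ∎
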